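# Relations Between the True Residual Norms of BCG, QMR, and GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual norms of the biconjugate gradient (BCG) algorithm determine the quasi-residual norms of the quasi-minimal residual (QMR) algorithm, but not its true residual norms. We determine which relations do hold among the true residual norms, for real problems in exact arithmetic, with Lanczos vectors of unit length and no breakdown. For the usual left starting vector $\hat r_0=r_0$, the relative QMR residual norm is at least the *square* of the relative quasi-residual norm, and this bound is sharp. We give necessary and sufficient conditions for three finite sequences to be the residual norms of BCG, QMR, and GMRES on a single problem, whose eigenvalues can also be prescribed. When $\hat r_0$ is unrestricted, a scalar recurrence decides whether a given sequence is a QMR convergence curve. Every pair of BCG and QMR curves that is possible with $\hat r_0=r_0$, and in which the first BCG step does not increase the residual, is approximated arbitrarily well by problems of condition number less than 3. Finally, for a family of ill-conditioned positive definite matrices of order 4, the square is attained up to a constant for almost every $\hat r_0$.

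**Key words.** biconjugate gradients, QMR, GMRES, quasi-residual, prescribed convergence curves

**AMS subject classifications.** 65F10, 65F18

## 1. Introduction.

The BCG algorithm [7] and the QMR algorithm [8] use the same nonsymmetric Lanczos basis to solve a linear system

$$Ax=b. \tag{1}$$

Extending Brown's comparison [1] of the Arnoldi algorithm with GMRES [15], Cullum and Greenbaum [4] showed that

$$\|r_k^B\|=\frac{\|z_k\|}{\sqrt{1-(\|z_k\|/\|z_{k-1}\|)^2}}. \tag{2}$$

Here $r_k^B$ is the BCG residual, and the quasi-residual $z_k$ is the coordinate vector of the QMR residual $r_k^Q$ in the Lanczos basis. They inferred that, roughly, the two algorithms succeed or fail together. One direction of this inference follows from the bound $\|r_k^Q\|\le\sqrt{k+1}\,\|z_k\|$ of [8]. The other needs a lower bound on $\|r_k^Q\|$. The one in [4] involves the smallest singular value of the basis, which can be arbitrarily small, and a residual far below the quasi-residual is described there as a "happy accident."

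Later comparisons have also been made in terms of the quasi-residual. Zhou and Walker [18] expressed QMR as a smoothing of BCG, and Walker [17] used smoothing to explain peaks and plateaus. Gutknecht and Rozložník [12] estimated how far the minimized quantity can lie below the Galerkin residual. Chen and Meurant [2] gave the sharp bound for the best Arnoldi residual, where the basis is orthonormal and the distinction disappears.

The inverse problem has a similar history. Greenbaum, Pták, and Strakoš [10] showed that GMRES can have any nonincreasing convergence curve with any nonzero eigenvalues. Cullum [3] reproduced BCG curves with the Arnoldi algorithm on a different problem. Duintjer Tebbens and Meurant [5] prescribed the eigenvalues together with the BCG residual norms, and hence the QMR quasi-residual norms. The latter are GMRES residual norms in an inner product that depends on the basis [6], and Matalon and Spillane [13] prescribed GMRES curves in two inner products at once. In those constructions each minimizing method is measured in the norm that it minimizes.

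In this paper we ask how large the accident can be and, more generally, what *all* the relations among the Euclidean residual norms of these methods are. We work with real problems in exact arithmetic, scale the Lanczos vectors to unit length as in [4], and assume that no breakdown occurs. If the left starting vector is $\hat r_0=r_0$, the answer to the first question is

$$\frac{\|r_k^Q\|}{\|r_0\|}\ \ge\ \left(\frac{\|z_k\|}{\|r_0\|}\right)^2, \tag{3}$$

and this is sharp at every step $k\ge2$. An accident can therefore double the number of digits gained, but it can do no more. The answer to the second question is an explicit list of conditions, which is the same for every spectrum. We know of no earlier statement of (3), and of no earlier characterization of the true QMR residual norms.

In §2 we prove a theorem about weighted sums of vectors. In §3 we describe the algorithms, prove (3), and derive a relation between BCG peaks and plateaus of the true QMR residual. An example shows QMR converging, at even steps, at twice the rate of BCG. In §4 we characterize the curves that BCG, QMR, and GMRES can produce together and, for unrestricted $\hat r_0$, those of QMR alone. In §5 and §6 we show that neither good conditioning of $A$ nor a random choice of $\hat r_0$ is enough to improve the exponent in (3).

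## 2. Relations among weighted sums of vectors.

Let $y_1,\dots,y_n$ be linearly independent real vectors, and let $E_k=\operatorname{span}\{y_1,\dots,y_k\}$. Let $h_k\in E_k$ be the vector with $h_k^Ty_j=1$ for all $j\le k$. Define

$$\beta_k=\|y_k\|,\qquad u_k=\sum_{j=1}^k\frac{y_j}{\beta_j^2},\qquad p_k=\|u_k\|,\qquad \gamma_k=\|h_k\|. \tag{4}$$

The affine hull of $y_1,\dots,y_k$ is $\{y\in E_k:h_k^Ty=1\}$, so its distance from the origin is $1/\gamma_k$. The sequences $\beta_k$, $p_k$, and $\gamma_k$ will describe BCG, QMR, and GMRES, respectively.

Given any positive numbers $\beta_k$ and $p_k$, put $t_k=\sum_{j=1}^k\beta_j^{-2}$ and, for $k\ge2$,

$$m_k=\frac{p_k^2+p_{k-1}^2-\beta_k^{-2}}{2},\qquad s_k^2=p_k^2-\frac{m_k^2}{p_{k-1}^2},$$

$$\chi_k=t_k-\frac{m_kt_{k-1}}{p_{k-1}^2},\qquad \Gamma_k=\left(\frac{t_{k-1}^2}{p_{k-1}^2}+\frac{\chi_k^2}{s_k^2}\right)^{1/2}.$$

The last definition requires $s_k^2>0$. This is equivalent to the pair of inequalities in condition (i) below, because

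$$4p_{k-1}^2s_k^2=\left[(p_k+p_{k-1})^2-\beta_k^{-2}\right]\left[\beta_k^{-2}-(p_k-p_{k-1})^2\right].$$

**THEOREM 1.** *Positive numbers $\beta_k,p_k,\gamma_k$, $1\le k\le n$, arise through (4) from linearly independent vectors if and only if the following conditions hold.*

(i) *$p_1=1/\beta_1$, and $|p_k-p_{k-1}|<1/\beta_k<p_k+p_{k-1}$ for $k\ge2$.*

(ii) *$\gamma_1=1/\beta_1$, $\gamma_2=\Gamma_2$ (if $n\ge2$), and $\gamma_k\ge\max(\gamma_{k-1},\Gamma_k)$ for $k\ge3$.*

(iii) *If $k\ge3$ and $\Gamma_k=\gamma_{k-1}$, then $\gamma_k=\gamma_{k-1}$ holds exactly when $\chi_k=0$.*

*Proof.* The conditions at $k=1$ are clear. Let $k\ge2$, and fix any vectors $y_1,\dots,y_{k-1}$ that realize the data through index $k-1$. We show that a suitable $y_k$ exists exactly when the conditions hold at index $k$.

We may look for $y_k$ in $E_{k-1}\oplus\operatorname{span}\{e\}$, where $e$ is a unit vector orthogonal to $E_{k-1}$. Let $F$ be the orthogonal complement of $u_{k-1}$ in $E_{k-1}$, so that $\dim F=k-2$. Since $h_{k-1}^Tu_{k-1}=t_{k-1}$, we have

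$$h_{k-1}=\frac{t_{k-1}}{p_{k-1}^2}u_{k-1}+f,\qquad f\in F.$$

If $y_k$ exists, then $u_k^Tu_{k-1}=m_k$, and $h_{k-1}$ is the orthogonal projection of $h_k$ onto $E_{k-1}$. Hence

$$u_k=\frac{m_k}{p_{k-1}^2}u_{k-1}+x,\qquad h_k=h_{k-1}+\delta e, \tag{5}$$

where $x\in F\oplus\operatorname{span}\{e\}$ and $\delta^2=\gamma_k^2-\gamma_{k-1}^2$. Put $d=f+\delta e$. Linear independence and the equations $\|u_k\|=p_k$ and $h_k^Tu_k=t_k$ become

$$x\notin F,\qquad \|x\|^2=s_k^2,\qquad x^Td=\chi_k. \tag{6}$$

Conversely, given a real $\delta$ with $\delta^2=\gamma_k^2-\gamma_{k-1}^2$ and a solution $x$ of (6), define $u_k$ and $h_k$ by (5) and set $y_k=\beta_k^2(u_k-u_{k-1})$. Then $\|y_k\|=\beta_k$ and $h_k^Ty_k=\beta_k^2(t_k-t_{k-1})=1$, so the data are realized.

It remains to decide when (6) is solvable. It is necessary that $s_k^2>0$ and $\gamma_k\ge\gamma_{k-1}$. Since

$$\gamma_k^2-\Gamma_k^2=\|d\|^2-\chi_k^2/s_k^2,$$

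the Cauchy–Schwarz inequality shows that $\gamma_k\ge\Gamma_k$ is also necessary. If $k=2$, then $x$ and $d$ are multiples of $e$, so $\gamma_2=\Gamma_2$. When this equality holds, $x=s_2e$ and $\delta=\chi_2/s_2$ give a solution. Now let $k\ge3$, and assume the necessary conditions just found.

Suppose that $\gamma_k=\Gamma_k$. If $\chi_k=0$, then $d=0$, and $x=s_ke$ solves (6). If $\chi_k\ne0$, the only candidate is $x=\chi_kd/\|d\|^2$, which lies outside $F$ exactly when $\delta\ne0$. Thus (6) is unsolvable precisely when $\gamma_k=\Gamma_k=\gamma_{k-1}$ and $\chi_k\ne0$.

Suppose that $\gamma_k>\Gamma_k$. The two equations in (6) then define a sphere of positive radius in the hyperplane $x^Td=\chi_k$, which has dimension $k-2\ge1$. This sphere is contained in $F$ exactly when the hyperplane equals $F$, that is, when $\chi_k=0$ and $f=0$. If $\chi_k=0$, then $\|f\|^2=\gamma_{k-1}^2-\Gamma_k^2$. Thus (6) is unsolvable precisely when $\gamma_k>\Gamma_k=\gamma_{k-1}$ and $\chi_k=0$.

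These two exceptional cases are the ones excluded by (iii). □

If the $\gamma_k$ are not prescribed, then (i) alone is necessary and sufficient, since one can take $x=s_ke$ at every step.

## 3. The BCG and QMR algorithms.

Let $A$ be real and nonsingular, and scale the initial residual so that $\|r_0\|=1$. The nonsymmetric Lanczos process generates biorthogonal unit vectors $v_j$ and $w_j$ that span the Krylov spaces $K_k(A,r_0)$ and $K_k(A^T,\hat r_0)$. In matrix form,

$$AV_k=V_{k+1}T_k^{(e)},$$

where $T_k^{(e)}$ is a $k+1$ by $k$ tridiagonal matrix with leading square block $T_k$. We call the problem *regular through step $n$* if $w_j^Tv_j\ne0$ for $j\le n+1$ and $T_1,\dots,T_n$ are nonsingular. All steps considered below lie in such a range.

Each algorithm selects its $k$th residual from $r_0+AK_k(A,r_0)$. The BCG residual $r_k^B$ is orthogonal to $K_k(A^T,\hat r_0)$ and is a nonzero multiple of $v_{k+1}$. The GMRES residual $r_k^G$ has minimal norm. The QMR residual is $r_k^Q=V_{k+1}z_k$, where $z_k$ is the shortest vector of the form $e_1-T_k^{(e)}y$. We write

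$$\beta_k=\|r_k^B\|,\qquad q_k=\|r_k^Q\|,\qquad \tau_k=\|z_k\|,\qquad g_k=\|r_k^G\|.$$

The available residuals are the combinations $\sum_{j=0}^k\xi_jr_j^B$ with $\sum\xi_j=1$. The coordinate vector of such a combination in the Lanczos basis has squared norm $\sum\xi_j^2\beta_j^2$. Minimizing it gives the formulas of Zhou and Walker [18],

$$\frac1{\tau_k^2}=\sum_{j=0}^k\frac1{\beta_j^2},\qquad r_k^Q=\tau_k^2\sum_{j=0}^k\frac{r_j^B}{\beta_j^2}. \tag{7}$$

The first of these is equivalent to (2).

**THEOREM 2.** *Let the problem be regular through step $k$, and put $\omega_j=|w_{j+1}^Tv_{j+1}|$. Then*

$$q_k\ge\tau_k^2\max_{0\le j\le k}\frac{\omega_j}{\beta_j}\ge\omega_0\tau_k^2. \tag{8}$$

*In particular, if $\hat r_0=r_0$, then $q_k\ge\tau_k^2$.*

*Proof.* By (7) and biorthogonality, $|w_{j+1}^Tr_k^Q|=\tau_k^2\omega_j/\beta_j$. Also $\beta_0=1$, and $\omega_0=1$ when $\hat r_0=r_0$. □

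The link between the cosines $\omega_j$ and the conditioning of the Lanczos basis is classical [14]. Taking $j$ to be the index of the smallest BCG residual gives $q_k/\tau_k\ge\omega_j/\sqrt{k+1}$, so a large accident requires a near breakdown at that step. The second bound in (8), however, involves only the starting vectors. It needs only the facts that $e_1^Tz_k=\|z_k\|^2$ and that $w_1^Tv_j=0$ for $j>1$. It therefore remains valid with look-ahead, provided the first block has size one.

Theorem 2 allows us to eliminate the quasi-residual from the comparison.

**COROLLARY 1.** *Let $\hat r_0=r_0$, let the problem be regular through step $n$, and let $1\le k\le n$.*

(a) *If $q_k<1$, then*

$$\min_{1\le j\le k}\beta_j\le\sqrt{\frac{kq_k}{1-q_k}}.$$

(b) *Let $\sigma_k>1$ satisfy $\sigma_k-1/\sigma_k=1/\beta_k$. Then*

$$\left(1-\frac{q_k}{\beta_k^2}\right)\frac1{\sigma_k}\le\frac{q_k}{q_{k-1}}\le\sigma_k.$$

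(c) *The later increases of the QMR residual norm satisfy*

$$\sum_{j=k+1}^n\big[\max(q_j-q_{j-1},0)\big]^2\le q_k.$$

*Proof.* Part (a) follows from $\sum_{j=1}^k\beta_j^{-2}=\tau_k^{-2}-1\ge q_k^{-1}-1$.

For (b), formula (7) gives $r_0^Tr_{k-1}^Q=\tau_{k-1}^2$, and hence

$$r_k^Q=\frac{\tau_k^2}{\tau_{k-1}^2}\left(I+\frac{r_k^Br_0^T}{\beta_k^2}\right)r_{k-1}^Q.$$

Since $r_k^B\perp r_0$, the matrix in parentheses is a shear with extreme singular values $\sigma_k$ and $1/\sigma_k$. The scalar factor equals $1-\tau_k^2/\beta_k^2$, which lies between $1-q_k/\beta_k^2$ and 1.

For (c), formula (7) gives $q_j\le q_{j-1}+\tau_j^2/\beta_j$, and

$$\tau_j^4/\beta_j^2\le\tau_j^2\tau_{j-1}^2/\beta_j^2=\tau_{j-1}^2-\tau_j^2.$$

The sum is therefore at most $\tau_k^2\le q_k$. □

Part (b) is a relation between peaks and plateaus for the true residuals. For instance, if $q_k\le1$ and the BCG residual is 100 times the initial residual, then $q_k/q_{k-1}$ lies between $.994$ and $1.006$. The height of a peak must be measured against $\|r_0\|$ here, whereas in (2) it is measured against the current quasi-residual.

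To illustrate Theorem 2, fix $0<\rho<1$ and $\delta\ne0$. Let $J=BDB^T$ have order $n+1$, with indices $0,\dots,n$. Here $B$ is unit lower bidiagonal with subdiagonal entries $-\rho$, and $D=\operatorname{diag}(a_0,\dots,a_n)=\operatorname{diag}(2,1,2,1,\dots)$. Put

$$A=\begin{pmatrix}J&0\\2\delta(e_0+e_1)^T&2(1+\rho+\rho^2)\end{pmatrix},\qquad \hat r_0=r_0=\begin{pmatrix}e_0\\0\end{pmatrix}. \tag{9}$$

This is a rank-one perturbation, as small as we please, of a symmetric positive definite matrix. Its condition number is bounded independently of $n$. Define

$$r_j=\begin{pmatrix}\rho^je_j\\\zeta_j\end{pmatrix},\qquad \zeta_0=0,\qquad \zeta_{2i}=-\zeta_{2i-1}=\delta\rho^{i-1}\quad(i\ge1).$$

Direct substitution, with $a_{-1}=0$, gives

$$Ar_j=a_j(r_j-r_{j+1})+\rho^2a_{j-1}(r_j-r_{j-1}),\qquad 0\le j<n.$$

Thus $r_j\in r_0+AK_j(A,r_0)$. The space $K_j(A^T,r_0)$ is spanned by the first $j$ coordinate vectors, so the problem is regular through step $n$ and $r_j^B=r_j$.

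Let $\asymp$ denote equality up to positive factors bounded in terms of $\rho$ and $\delta$ only. Then $\beta_j^2=\rho^{2j}+\zeta_j^2\asymp\rho^j$ and $\tau_k^2\asymp\rho^k$. In the vector sum in (7), the components with indices $j=0,\dots,k$ are $\rho^j/\beta_j^2\asymp1$. For even $k$, the last component is

$$\sum_{i=1}^{k/2}\delta\rho^{i-1}\left(\beta_{2i}^{-2}-\beta_{2i-1}^{-2}\right),$$

which is bounded because its $i$th term is $O(\rho^i)$. Consequently

$$\|r_k^B\|\asymp\|z_k\|\asymp\rho^{k/2},\qquad \|r_k^Q\|\asymp\sqrt k\,\rho^k\qquad(k\text{ even},\ 2\le k\le n).$$

With a stopping test on the true residual and $n$ large enough, QMR needs asymptotically half as many steps as BCG as the tolerance tends to zero.

## 4. Attainable convergence curves.

We use the standard description of BCG by formal orthogonal polynomials; see [11]. Let $L(\phi)=\hat r_0^T\phi(A)r_0$ and $\mu_i=L(x^i)$. Regularity through step $n$ is equivalent to

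$$\det(\mu_{i+j})_{i,j=0}^{k-1}\ne0\quad(k\le n+1),\qquad \det(\mu_{i+j+1})_{i,j=0}^{k-1}\ne0\quad(k\le n). \tag{10}$$

It is also equivalent to the existence of polynomials $\phi_0,\dots,\phi_n$ with

$$\deg\phi_j=j,\qquad \phi_j(0)=1,\qquad L(\phi_i\phi_j)=0\ \ (i\ne j),\qquad L(\phi_j^2)\ne0. \tag{11}$$

In that case $r_j^B=\phi_j(A)r_0$.

That the BCG residual norms and the eigenvalues can be prescribed together was shown in [5]. We need the following version, in which the residual vectors are prescribed.

**LEMMA 1.** *Let $y_0,\dots,y_n$ be a basis of $\mathbb R^{n+1}$, and let $\pi$ be a real monic polynomial of degree $n+1$ with $\pi(0)\ne0$. There is a problem, regular through step $n$, for which $A$ has characteristic polynomial $\pi$ and $r_j^B=y_j$ for $0\le j\le n$. If $y_1,\dots,y_n$ are orthogonal to $y_0$, one can take $\hat r_0=r_0$.*

*Proof.* Consider linear functionals $L$ on polynomials that vanish on all multiples of $\pi$. The moments $\mu_0,\dots,\mu_n$ are free, and each determinant in (10) is a polynomial in them. The first determinant equals $\pm1$ when $\mu_{k-1}=1$ and all earlier moments vanish. The second equals $\pm1$ when $\mu_k=1$ and all earlier moments vanish. None is identically zero, so some $L$ satisfies (10). Let $\phi_j$ be its polynomials (11).

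Define an isomorphism $R:\mathbb R[x]/(\pi)\to\mathbb R^{n+1}$ by $R\phi_j=y_j$. Let $A=RXR^{-1}$, where $X$ is multiplication by $x$. Put $r_0=y_0$, and define $\hat r_0$ by $\hat r_0^TR\phi=L(\phi)$. Then $\phi(A)r_0=R\phi$ for every $\phi$, which gives the first assertion. The nonzero vector $\hat r_0$ is orthogonal to $y_1,\dots,y_n$. Under the last hypothesis it is therefore a multiple of $r_0$, and its scale is immaterial. □

**THEOREM 3.** *Let $\beta_k,q_k,g_k$, $1\le k\le n$, be positive numbers, let $\beta_0=q_0=g_0=1$, and define $\tau_k$ by (7).*

(a) *These are the BCG, QMR, and GMRES residual norms of a problem that has $\hat r_0=r_0$ and is regular through step $n$ if and only if $q_k>\tau_k^2$ and $g_k<1$ for $1\le k\le n$, and the numbers*

$$\beta_k,\qquad p_k=\sqrt{q_k^2/\tau_k^4-1},\qquad \gamma_k=\sqrt{g_k^{-2}-1}\qquad(1\le k\le n) \tag{12}$$

*satisfy conditions* (i)–(iii) *of Theorem 1.*

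(b) *They are the residual norms of a problem that is regular through step $n$, with no restriction on $\hat r_0$, if and only if the $n+1$ triples $(\beta_k,\ q_k/\tau_k^2,\ 1/g_k)$, $0\le k\le n$, renumbered from 1, satisfy those conditions.*

*In both cases the matrix can be taken of order $n+1$, with any prescribed nonzero eigenvalues that are closed under conjugation, counting multiplicities.*

*Proof.* For (b), apply (4) to $r_0^B,\dots,r_n^B$. By (7), the weighted sums have norms $q_k/\tau_k^2$. The distance from the origin to the affine hull of $r_0^B,\dots,r_k^B$ is $g_k$. Necessity now follows from Theorem 1, and sufficiency from Theorem 1 and Lemma 1.

For (a), apply (4) to $y_j=r_j^B$, $1\le j\le n$, which are all orthogonal to $r_0$. By (7), $r_k^Q=\tau_k^2(r_0+u_k)$. The vector $r_0+h_k$ lies in the span of $r_0^B,\dots,r_k^B$ and has inner product 1 with each of them. Hence

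$$q_k=\frac{\sqrt{1+p_k^2}}{1+t_k},\qquad \tau_k^2=\frac1{1+t_k},\qquad g_k=\frac1{\sqrt{1+\gamma_k^2}}. \tag{13}$$

This gives (12) and necessity. Conversely, place the vectors supplied by Theorem 1 in the orthogonal complement of a unit vector $y_0\in\mathbb R^{n+1}$, and use Lemma 1. □

The Arnoldi residual norms are determined by those of GMRES [4], so Theorem 3 lists all the relations among the four methods. In case (a), the inequality in (ii) says that $g_k$ exceeds neither $g_{k-1}$ nor the distance from the origin to the plane through $r_0$, $r_{k-1}^Q$, and $r_k^B$. That distance is $(1+\Gamma_k^2)^{-1/2}$, and it can be computed from the BCG and QMR curves alone.

Any choice of $\beta_k$ and $p_k$ satisfying (i) now gives an example with $\hat r_0=r_0$ through (13). The following choices show how sharp the results of §3 are.

1. Let $k\ge2$, $\beta_1=\dots=\beta_k=\beta$, and $p_1=\dots=p_{k-1}=1/\beta$, and let $p_k\to0$. Then both (3) and Corollary 1(a) tend to equalities. By varying $\beta$, one obtains every value of $\tau_k$ in $(0,1)$.

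2. Fix $\beta_3$ and let $\beta_1=\beta_2\to0$. Let $(p_2,p_3)$ approach $(1/\sigma_3,\sigma_3)$ or $(\sigma_3,1/\sigma_3)$ from within the region allowed by (i). Then $q_3\to0$ and $q_3/q_2\to\sigma_3^{\pm1}$, so both bounds in Corollary 1(b) are approached.

3. Let $\beta_1=\beta_2$ and $p_3=1/\beta_3=1/\tau_2$, and let $p_2\to0$. Then $q_2\to\tau_2^2$, while $q_3>\tau_2/2$. For small $\tau_2$, QMR loses half its digits in one step. Thus Corollary 1(c) cannot be improved by more than a factor of four.

4. Let $\beta_1=\beta_2=\varepsilon<1$, $\beta_k=1$ for $k\ge3$, and $p_k=1$ for $k\ge2$. Then $q_k<\varepsilon^2$ for all $2\le k\le n$, while no BCG residual through step $n$ is smaller than $\varepsilon$. An accident can therefore last for any prescribed number of steps.

When $\hat r_0$ is unrestricted, the BCG norms can be eliminated. This gives the analogue for QMR of the theorem in [10].

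**THEOREM 4.** *Let $q_0=1$ and $q_1,\dots,q_n>0$. Starting from $\theta_0=1$, and continuing as long as $D_k>0$, define*

$$D_k=1-4q_k(q_k-q_{k-1})\theta_{k-1},\qquad \theta_k=\theta_{k-1}+\left(\frac{1-\sqrt{D_k}}{2q_k}\right)^2.$$

*The $q_k$ are the QMR residual norms of a problem regular through step $n$, for some $\hat r_0$, if and only if $D_1,\dots,D_n$ are all positive. The eigenvalues can be prescribed as in Theorem 3.*

*Proof.* Write $\ell_k=1/\beta_k$ and $x_k=\tau_k^{-2}$, so that $x_0=1$ and $x_k=x_{k-1}+\ell_k^2$. By Theorem 3(b) and the remark after Theorem 1, the sequence is attainable exactly when there are $\ell_k>0$ with

$$|q_kx_k-q_{k-1}x_{k-1}|<\ell_k<q_kx_k+q_{k-1}x_{k-1},\qquad 1\le k\le n. \tag{14}$$

Put $\Delta_k(x)=1-4q_k(q_k-q_{k-1})x$. The left inequality in (14) reads $|q_k\ell_k^2+(q_k-q_{k-1})x_{k-1}|<\ell_k$. Solving the two quadratic inequalities shows that it is equivalent to

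$$\Delta_k(x_{k-1})>0,\qquad \left|1-\sqrt{\Delta_k(x_{k-1})}\right|<2q_k\ell_k<1+\sqrt{\Delta_k(x_{k-1})}. \tag{15}$$

The set $\{x>0:\Delta_k(x)>0\}$ is an interval with left endpoint 0, and $|1-\sqrt{\Delta_k(x)}|$ is nondecreasing on it. Thus if (15) holds and $x_{k-1}\ge\theta_{k-1}$, then $D_k>0$ and $x_k\ge\theta_k$. Necessity follows by induction.

Conversely, suppose that all the $D_k$ are positive, and set recursively

$$\ell_k=\frac{\left|1-\sqrt{\Delta_k(x_{k-1})}\right|}{2q_k}+\varepsilon.$$

As $\varepsilon\to0^+$, we have $x_k\to\theta_k$, and (15) holds for all sufficiently small $\varepsilon$. Moreover $\ell_k\to|q_k\theta_k-q_{k-1}\theta_{k-1}|$, so the right inequality in (14) also holds for small $\varepsilon$. □

Every nonincreasing positive sequence passes this test. Since $\theta_k$ grows whenever $q_k\ne q_{k-1}$, earlier changes in the curve limit the size of later increases.

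## 5. Well-conditioned matrices.

Lemma 1 gives no control of the condition number $\kappa(A)$, so one might expect further relations between BCG and QMR when $\kappa(A)$ is small. We now show that this is essentially not so. The construction uses an idea of Greenbaum [9], who showed that in a sufficiently large space the left starting vector can be chosen to produce a given three-term recurrence.

Call a tridiagonal matrix $Z$ a *recurrence matrix* if its subdiagonal and superdiagonal entries are nonzero and every column except possibly the last has sum zero. With indices $0,\dots,n$ and $c_0=0$, we then have

$$Ze_j=a_j(e_j-e_{j+1})+c_j(e_j-e_{j-1}),\qquad 0\le j<n.$$

The polynomials of $Z$ are defined by $\phi_0=1$ and

$$x\phi_j=a_j(\phi_j-\phi_{j+1})+c_j(\phi_j-\phi_{j-1}). \tag{16}$$

**LEMMA 2.** *If $Z$ is a recurrence matrix of order $n+1$ and $\hat r_0^TA^ir_0=e_0^TZ^ie_0$ for $0\le i\le2n$, then the problem is regular through step $n$, and $r_j^B=\phi_j(A)r_0$.*

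*Proof.* By (16), $\phi_j$ has degree $j$, $\phi_j(0)=1$, and $\phi_j(Z)e_0=e_j$. There is a nonsingular diagonal matrix $D$, with first entry 1, such that $DZ$ is symmetric. Hence

$$L(\phi_i\phi_j)=e_0^TD\phi_i(Z)\phi_j(Z)e_0=e_i^TDe_j,$$

and (11) holds. □

**THEOREM 5.** *Let $\beta_k$ and $q_k$, $1\le k\le n$, be the BCG and QMR residual norms of a problem that is regular through step $n$.*

(a) *They can be approximated arbitrarily well by those of a regular problem with an orthogonal matrix and a suitable $\hat r_0$.*

(b) *If the given problem has $\hat r_0=r_0$, they can be approximated arbitrarily well by those of a regular problem with $\hat r_0=r_0$ and $\kappa(A)<2+\beta_1^2$.*

*Proof.* By Theorem 3, the data give $m$ pairs that satisfy (i), where $m=n+1$ in case (a) and $m=n$ in case (b). Extending the data if necessary, we may assume that $m\ge2$. Condition (i) consists of triangle inequalities, so the points $u_1,\dots,u_m$ can be placed successively in the plane. This gives vectors $y_1,\dots,y_m\in\mathbb R^2$ whose norms and weighted sums have the required lengths. By (7), it suffices to construct BCG residuals close to these vectors, preceded in case (b) by a unit vector orthogonal to their plane.

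We first move $y_2,\dots,y_m$ by arbitrarily small amounts. Arrange that $y_2$ is not parallel to $y_1$, and let $G$ be the rotation that takes $y_1$ to a positive multiple of $y_1-y_2$. Then $G\ne\pm I$, and $Gy_2$ and $y_2-y_1$ are independent.

Suppose that $Gy_j$ and $y_j-y_{j-1}$ are independent, where $2\le j<m$. Move $y_{j+1}$ off the two lines through $y_j$ in these directions, and off the zero set of the nonzero quadratic polynomial $y\mapsto\det(Gy,\,y-y_j)$. Then

$$Gy_j=a_j(y_j-y_{j+1})+c_j(y_j-y_{j-1}),\qquad a_jc_j\ne0,$$

and the induction continues. We obtain a recurrence matrix $Z$, with indices $1,\dots,m$, whose polynomials $\psi_0,\dots,\psi_{m-1}$ satisfy $\psi_{j-1}(G)y_1=y_j$.

Let $M$ be the direct sum of $G$ and $m-1$ further plane rotations, chosen so that its $2m$ eigenvalues are distinct. For $\varepsilon>0$ put $s=(y_1^T,\varepsilon,\dots,\varepsilon)^T$. The vectors $s,Ms,\dots,M^{2m-1}s$ are independent, so there is a vector $h$ with

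$$h^TM^is=e_1^TZ^ie_1,\qquad 0\le i\le2m-1. \tag{17}$$

By Lemma 2, the problem with matrix $M$ and starting vectors $s$ and $h$ is regular through step $m-1$, and its BCG residuals are $\psi_{j-1}(M)s$. As $\varepsilon\to0$, these tend to the $y_j$, extended by zeros. This proves (a).

For (b), let $\delta\ne0$, and put

$$A_\delta=\begin{pmatrix}1&-\delta h^T\\-s&M+\delta sh^T\end{pmatrix},\qquad Z_\delta=\begin{pmatrix}1&-\delta e_1^T\\-e_1&Z+\delta e_1e_1^T\end{pmatrix},\qquad \hat r_0=r_0=e_0.$$

The leading entry of $A_\delta^i$ is a polynomial in $\delta$ and the numbers $h^TM^ls$, $l\le i-2$. The leading entry of $Z_\delta^i$ is the same polynomial in $\delta$ and the numbers $e_1^TZ^le_1$. By (17), these entries agree for $i\le2m$. Since $Z_\delta$ is a recurrence matrix, Lemma 2 applies.

The coefficients of $Z_\delta$ are $a_0=1$, $c_1=\delta$, and otherwise those of $Z$. As $\delta\to0$ with $\varepsilon$ fixed, (16) therefore gives $\phi_j\to(1-x)\psi_{j-1}$ for $j\ge1$, and

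$$r_j^B\to\psi_{j-1}(A_0)(I-A_0)e_0=\begin{pmatrix}0\\\psi_{j-1}(M)s\end{pmatrix}.$$

Finally,

$$A_0=\begin{pmatrix}1&0\\-s&I\end{pmatrix}\begin{pmatrix}1&0\\0&M\end{pmatrix}$$

is a shear times an orthogonal matrix, so $\kappa(A_0)+1/\kappa(A_0)=2+\|s\|^2$. Since $\|s\|\to\beta_1$ as $\varepsilon\to0$, choosing first $\varepsilon$ and then $\delta$ sufficiently small proves (b). □

In particular, each of the four examples following Theorem 3 can be approximated with $\hat r_0=r_0$ and $\kappa(A)<3$ whenever $\beta_1\le1$.

## 6. Random left starting vectors.

In the constructions above, the left starting vector is closely matched to the matrix. One might hope that a random $\hat r_0$ would make large accidents unlikely, uniformly in $A$ and $r_0$. The next theorem shows that it does not.

**THEOREM 6.** *Let $A=\operatorname{diag}(\varepsilon,1,2,2+\varepsilon^2)$, and let $r_0$ be the unit vector in the direction of $(1,\varepsilon^3,1,1)^T$. Let $\hat r_0=(\eta_1,\eta_2,\eta_3,\eta_4)^T$ satisfy*

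$$\eta_1\eta_2\eta_3\eta_4(\eta_3+\eta_4)(\eta_1+\eta_3+\eta_4)\ne0. \tag{18}$$

*There are positive constants $C$ and $\varepsilon_0$, uniform on compact sets of such $\hat r_0$, such that for $0<\varepsilon<\varepsilon_0$ the problem is regular through step 3 and*

$$\min_{0\le j\le3}\beta_j\ge\varepsilon/3,\qquad \tau_3\ge\varepsilon/6,\qquad q_3\le C\varepsilon^2.$$

*Proof.* We work with $r_0=(1,\varepsilon^3,1,1)^T$ and normalize at the end. Let $\lambda_i$ be the diagonal entries of $A$. For $S\subseteq\{1,2,3,4\}$, put

$$W_S=\prod_{i\in S}\eta_i\,r_0(i)\,\lambda_i\prod_{\substack{i,j\in S\\i<j}}(\lambda_i-\lambda_j)^2,\qquad \nu_S=\prod_{i\in S}(I-A/\lambda_i)\,r_0.$$

Heine's formula for orthogonal polynomials [16, §2.2] is an algebraic identity, and so it also holds for signed weights. It gives

$$r_k^B=\sum_{|S|=k}W_S\nu_S\Big/\sum_{|S|=k}W_S. \tag{19}$$

By the Cauchy–Binet formula, the denominator is the second determinant in (10). The first determinant is the same sum with the factors $\lambda_i$ removed from the first product. For $k=1,2,3$, its leading terms are

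$$\eta_1+\eta_3+\eta_4,\qquad 4\eta_1(\eta_3+\eta_4),\qquad 4\eta_1\eta_2(\eta_3+\eta_4)\varepsilon^3.$$

For $k=4$ it consists of a single nonzero term. The terms of (19) for $k=2,3$ are listed in Table 1.

**TABLE 1.** *Terms in (19) as $\varepsilon\to0$.*

| $S$ | $W_S$ | $\nu_S$ |
|---|---|---|
| $\{1,3\}$ | $8\eta_1\eta_3\varepsilon+O(\varepsilon^2)$ | $\varepsilon e_4+O(\varepsilon^2)$ |
| $\{1,4\}$ | $8\eta_1\eta_4\varepsilon+O(\varepsilon^2)$ | $-\varepsilon e_3+O(\varepsilon^2)$ |
| $\{1,2\}$ | $O(\varepsilon^4)$ | $O(\varepsilon^{-1})$ |
| $\{2,3\},\{2,4\},\{3,4\}$ | $O(\varepsilon^3)$ | $O(1)$ |
| $\{1,2,3\}$ | $8\eta_1\eta_2\eta_3\varepsilon^4+O(\varepsilon^5)$ | $-\varepsilon e_4+O(\varepsilon^2)$ |
| $\{1,2,4\}$ | $8\eta_1\eta_2\eta_4\varepsilon^4+O(\varepsilon^5)$ | $\varepsilon e_3+O(\varepsilon^2)$ |
| $\{1,3,4\}$ | $O(\varepsilon^5)$ | $O(\varepsilon^2)$ |
| $\{2,3,4\}$ | $O(\varepsilon^7)$ | $O(1)$ |

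For $k=1,2,3$, the denominators in (19) have leading terms

$$2(\eta_3+\eta_4),\qquad 8\eta_1(\eta_3+\eta_4)\varepsilon,\qquad 8\eta_1\eta_2(\eta_3+\eta_4)\varepsilon^4.$$

Thus (18) implies regularity for small $\varepsilon$. From (19) and the table,

$$r_2^B=\varepsilon y+O(\varepsilon^2),\qquad r_3^B=-\varepsilon y+O(\varepsilon^2),\qquad y=\frac{\eta_3e_4-\eta_4e_3}{\eta_3+\eta_4},$$

where $\|y\|\ge1/\sqrt2$. The first component of $r_1^B$ is $1-\varepsilon\mu_0/\mu_1$, which tends to 1.

In the vector sum in (7), the terms with $j=0,1$ are therefore bounded. The terms with $j=2,3$ are $\pm y/(\varepsilon\|y\|^2)+O(1)$, with opposite signs, so the whole sum is $O(1)$. Since $\tau_3\le\beta_2=O(\varepsilon)$, it follows that $q_3=O(\varepsilon^2)$.

Dividing by $\|r_0\|\to\sqrt3$ and using $1/\sqrt6>1/3$ gives the bound on the $\beta_j$. Then (7) gives $\tau_3\ge\frac12\min_j\beta_j$. All the estimates are uniform on compact sets on which (18) holds. □

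Suppose that $\hat r_0$ is drawn from any fixed distribution with a density. Compact subsets of the set (18) have probability arbitrarily close to one. Hence, for any prescribed probability less than one, there is a constant $C'$ such that, for all sufficiently small $\varepsilon$, both $\tau_3\le C'\varepsilon$ and $q_3\le C'\tau_3^2$ hold with at least that probability. For the same symmetric problem, the choice $\hat r_0=r_0$ gives $q_k=\tau_k$.

## 7. Conclusions.

For real problems without breakdown, in exact arithmetic and with unit Lanczos vectors, Theorem 3 gives all the relations among the true residual norms of BCG, QMR, and GMRES. When $\hat r_0=r_0$, the conclusion of [4] that BCG and QMR succeed or fail together holds for the true residuals with the loss of a square root. If QMR reaches a small relative residual $q$ at step $k$, then some BCG residual up to that step is at most about $\sqrt{kq}$. This loss cannot be avoided, and in example (9) it amounts to a factor of two in the number of steps.

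Some questions remain open. The proof of (3) uses the orthogonality of all later Lanczos vectors to $\hat r_0$, which rounding errors can destroy, and we make no claim about finite precision arithmetic. Theorem 5 is an approximation result and does not prescribe the GMRES curve. The matrices in Theorem 6 become ill conditioned as $\varepsilon\to0$, and we do not know whether a bounded condition number and a random $\hat r_0$, taken together, allow a smaller exponent in (3).
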